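\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{cond}{Condition}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\Tl}{T^{(\lambda)}}
\newcommand{\Opt}{\Theta_{\mathrm{opt}}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{An Elementary Convergence Proof for Two-Time-Scale\\ Gradient-based TD Algorithms in Off-Policy Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
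We study the constrained two-time-scale gradient-based temporal-difference (TD) algorithms for off-policy evaluation with linear function approximation and eligibility traces. Yu (2017) proved their convergence for slowly diminishing and constant stepsizes, with state-dependent or history-dependent $\lambda$. Her proof combines the ergodic theory of weak Feller chains with the weak convergence method of stochastic approximation. We give a short, self-contained proof of this theorem in its full generality. It has two steps: (i) the random coefficients of the algorithms are split into their mean, a bounded telescoping term, and a remainder of small mean norm; (ii) this splitting is inserted into the elementary inequality for a projected step. The only limit theorem used is the ergodic theorem for finite Markov chains. The same inequality also gives almost sure convergence under a summability condition on the stepsizes, for unbounded as well as bounded traces.
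\end{abstract}

\tableofcontents

\section{Introduction}

Gradient-based temporal-difference (GTD) algorithms estimate the value function of one policy from a trajectory of another. They were introduced by Sutton et al.~\cite{gtd08,gtd09} and developed by Maei~\cite{maei}. Eligibility traces make their analysis difficult, because the traces accumulate products of importance sampling ratios and can have unbounded variances.

Our subject is the basic convergence theorem for this situation, due to Yu~\cite[Theorem~3.1]{Yu17}, together with its versions for constant stepsizes and for the second GTD algorithm \cite[Theorem~3.2 and Section~3.2]{Yu17}. It says that the constrained two-time-scale algorithms approach the minimizers of the projected Bellman error, in mean and over increasingly long runs of consecutive iterations. The theorem allows:
\begin{itemize}
\item state-dependent or history-dependent $\lambda$;
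\item stepsizes that are constant, or that diminish without being square-summable;
\item periodic behavior chains, linearly dependent features, multiple minimizers, and minimizers on the boundary of the constraint set.
\end{itemize}
We retain all of these features.

The original proof rests on the ergodicity of the state-trace chain \cite{Yu12,YMS18} and the uniform integrability of the traces \cite{Yu16}. It applies the weak convergence theory of Kushner and Yin \cite[Chap.~8]{KY03} at each time-scale, links the two applications by a Skorohod representation, and identifies the limit sets of two projected ordinary differential equations (ODEs). We replace this machinery by two observations.
\begin{itemize}
\item Up to an error that is small in mean, the coefficients of the algorithms are functions of a \emph{finite} Markov chain. They therefore equal their stationary mean, plus a telescoping term $U_n-U_{n+1}$ with $U_n$ \emph{bounded}, plus a small remainder (Proposition~\ref{prop-split}).
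\item The inequality for a projected step has no squared-step error term if its inner product is evaluated at the \emph{new} iterate. The telescoping term can then be summed by parts on each sample path (Lemma~\ref{lem-step}). Every remaining error is bounded by a small constant plus a multiple of the remainder, so first moments suffice.
\end{itemize}
One inequality then serves both time-scales, both algorithms, and both types of stepsize.

The individual tools are not new. The forgetting estimate for traces, their truncation, and the change-of-measure calculation in Lemma~\ref{lem-means} come from Yu's work \cite{Yu12,Yu16,Yu17,YMS18}; we reprove what we need. The stationary trace is built by backward iteration, as in \cite{DF99}. Approximation by a telescoping term is the device of the classical proof of the mean ergodic theorem \cite{Riesz}. Absorbing that term into a Lyapunov function is the perturbed Lyapunov function method \cite{KY03}, a relative of the Poisson equation method \cite{MP84}. The projection inequality is standard in the analysis of proximal methods \cite{CT93}. Our contribution is to combine these tools so that neither ODEs nor the theory of Markov chains on general spaces is needed.

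Among later works, Liu, Chen and Zhang~\cite{LCZ25} and Mahadevan et al.~\cite{MCLZ26} are closest in subject. They prove almost sure convergence of unconstrained GTD algorithms with traces, on one and two time-scales respectively. Both use the ODE method, with a law of large numbers for the noise as an input, and they do not address the theorem considered here. Closer in method are the direct finite-time analyses \cite{BRS18,GSY19,KMNTW20}, which treat bounded coefficients. Singh, Borkar and Moulines~\cite{SBM26} obtain rates for projected two-time-scale iterations with finite-state Markov noise, using the Skorohod map. We know of no earlier proof of Yu's theorem that avoids the weak convergence method.

Section~\ref{sec-prel} sets up the problem and proves the required properties of the traces. Section~\ref{sec-main} proves the main result, Theorem~\ref{thm-main}, and records three extensions. Section~\ref{sec-as} is a supplement on almost sure convergence. Section~\ref{sec-disc} discusses the scope of the argument.

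\section{Preliminaries}\label{sec-prel}

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, treating matrices and tuples of matrices as vectors. The Euclidean projection onto a closed convex set $B$ is $\Pi_B$. The letter $c$ denotes a finite constant that may change from line to line. It depends only on the model, the constraint sets and the initial trace, never on the stepsizes or on accuracy parameters chosen in the proofs.

\subsection{Problem Setup and Algorithms}

Let $P$ and $P^o$ be the transition matrices of the target and behavior policies on a finite set $\St$. Let $\gamma:\St\to[0,1]$ give the discount factors, and put $\Gamma=\operatorname{diag}(\gamma)$.

\begin{cond}[Policies]\label{cond-pol}
The matrix $I-P\Gamma$ is invertible, $P^o$ is irreducible, and $P_{ss'}=0$ whenever $P^o_{ss'}=0$.
\end{cond}

We observe a Markov chain $\{S_n\}$ with transition matrix $P^o$, and rewards $\{R_n\}$. Given the past and $S_{n+1}$, the law of $R_{n+1}$ depends only on $(S_n,S_{n+1})$, and it has mean $r(S_n,S_{n+1})$ and finite variance. Put $r_\pi(s)=\sum_{s'}P_{ss'}r(s,s')$. For a feature map $\phi:\St\to\R^d$, let $H=\operatorname{span}\phi(\St)$, and let $\Phi$ be the matrix with rows $\phi(s)^\top$. Abbreviate
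\[
\phi_n=\phi(S_n),\qquad \gamma_n=\gamma(S_n),\qquad \rho_n=P_{S_nS_{n+1}}/P^o_{S_nS_{n+1}}.
\]
The traces $e_n\in\R^d$ are computed with the help of memory states $y_n$ in a finite set:
\begin{equation}\label{eq-trace}
y_n=f(y_{n-1},S_n),\qquad \lambda_n=\lambda(y_n,e_{n-1})\in[0,1],\qquad e_n=\lambda_n\gamma_n\rho_{n-1}e_{n-1}+\phi_n .
\end{equation}

\begin{cond}[$\lambda$-parameters]\label{cond-lambda}
The finite chain $X_n=(S_n,y_n)$ has a single recurrent class. There is a norm $\|\cdot\|$ on $\R^d$ in which every map $e\mapsto\lambda(y,e)e$ is nonexpansive.
\end{cond}

State-dependent $\lambda$ is the case $y_n=S_n$, $\lambda(y,e)=\lambda(y)$. The history-dependent case of \cite{Yu17} is Condition~\ref{cond-lambda} with an additional requirement that keeps the traces bounded. We do not need that requirement, so the two cases can be treated as one.

\subsubsection{The two algorithms}

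Collect the random coefficients in $M_n=(A_n,b_n,C_n,D_n)$, where
\begin{align*}
A_n&=\rho_ne_n(\gamma_{n+1}\phi_{n+1}-\phi_n)^\top, & b_n&=\rho_nR_{n+1}e_n,\\
C_n&=\phi_n\phi_n^\top, & D_n&=\rho_n\gamma_{n+1}(1-\lambda_{n+1})e_n\phi_{n+1}^\top .
\end{align*}
Thus $A_n\theta+b_n$ is the trace times the temporal difference of the function $\Phi\theta$. Let $B_\theta,B_x\subset\R^d$ be closed Euclidean balls centered at $0$. With $z_n=(\theta_n,x_n)$ and deterministic stepsizes $\alpha_n,\beta_n\ge0$, the algorithms are
\begin{equation}\label{eq-alg}
\theta_{n+1}=\Pi_{B_\theta}\big(\theta_n+\alpha_n\,g(M_n,z_n)\big),\qquad
x_{n+1}=\Pi_{B_x}\big(x_n+\beta_n\,h(M_n,z_n)\big),
\end{equation}
where, for $z=(\theta,x)$,
\[
h(M_n,z)=A_n\theta+b_n-C_nx,\qquad
g(M_n,z)=\begin{cases}-A_n^\top x&\text{for GTDa},\\ A_n\theta+b_n-D_n^\top x&\text{for GTDb}.\end{cases}
\]
Both $g$ and $h$ are linear in their first argument and affine in their second.

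\subsubsection{The objective function}

Let $\xi$ be the invariant distribution of $P^o$, and put $\Xi=\operatorname{diag}(\xi)$. Let $\zeta$ be the invariant law of $(X_n,e_n)$; Lemma~\ref{lem-stat} shows that there is exactly one. Write $\E^\pi_\zeta$ for expectation when $(X_0,e_0)$ has law $\zeta$, the states then move according to $P$, and \eqref{eq-trace} is still used. For $v\in\R^{\St}$ put $r_v=r_\pi+P\Gamma v-v$. The generalized Bellman operator of \cite[Section~2.1.3]{Yu17}, in its temporal-difference form, is
\begin{equation}\label{eq-T}
(\Tl v)(s)=v(s)+\sum_{k\ge0}\E^\pi_\zeta\Big[r_v(S_k)\prod_{i=1}^k\lambda_i\gamma_i\ \Big|\ S_0=s\Big].
\end{equation}
Let $\Pi_\xi$ be the projection onto the column space of $\Phi$ in the norm $|v|_\xi=(v^\top\Xi v)^{1/2}$. Define $x_\theta\in H$, the objective $J$, and the optimal set by
\[
\Phi x_\theta=\Pi_\xi\big(\Tl\Phi\theta-\Phi\theta\big),\qquad
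J(\theta)=\tfrac12|\Phi x_\theta|_\xi^2,\qquad
\Opt=\mathop{\arg\min}_{\theta\in B_\theta}J(\theta).
\]
The following hypotheses, all of which are made in Yu's theorem, are in force throughout.

\begin{assumption}\label{as-main}
Conditions~\ref{cond-pol} and~\ref{cond-lambda} hold. The initial condition is fixed, with $x_0,e_0\in H$. For every $\theta\in B_\theta$ we have $x_\theta\in B_x$.
\end{assumption}

\subsection{Properties of the State-Trace Process}

Let $\F_n$ be the history of states, memory states and rewards up to time $n$. Put
\[
w_{j,n}=\prod_{i=j+1}^n\gamma_i\rho_{i-1},\qquad q_k=\max_{s\in\St}\big((P\Gamma)^k\mathbf 1\big)(s)\le1 .
\]
The Markov property gives $\E[w_{j,n}\mid\F_j]=((P\Gamma)^{n-j}\mathbf 1)(S_j)\le q_{n-j}$. Moreover $\sum_kq_k<\infty$, since the partial sums $\sum_{k<m}(P\Gamma)^k=(I-P\Gamma)^{-1}(I-(P\Gamma)^m)$ are bounded. In particular, the series \eqref{eq-T} converges.

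Unrolling \eqref{eq-trace} gives, for $j\le n$,
\begin{equation}\label{eq-moment}
\|e_n\|\le w_{j,n}\|e_j\|+\sum_{i=j+1}^nw_{i,n}\|\phi_i\|,
\qquad\text{so}\qquad
\E\big[\|e_n\|\,\big|\,\F_j\big]\le q_{n-j}\|e_j\|+c .
\end{equation}
If two trace sequences are driven by the same $\{X_n\}$ from time $j$ on, Condition~\ref{cond-lambda} gives
\begin{equation}\label{eq-forget}
\|e_n-e'_n\|\le w_{j,n}\|e_j-e'_j\|.
\end{equation}
Let $e_n^k$ be the \emph{truncated trace} obtained by restarting the trace from $0$ at time $n-k$. It is a function of $X_{n-k},\dots,X_n$, and by \eqref{eq-forget},
\begin{equation}\label{eq-trunc}
\E\big[\|e_n-e_n^k\|\,\big|\,\F_{n-k}\big]\le q_k\|e_{n-k}\| .
\end{equation}

\subsubsection{Stationary means}

\begin{lem}\label{lem-stat}
The chain $(X_n,e_n)$ has a unique invariant law $\zeta$, and the trace is integrable under $\zeta$.
\end{lem}

\begin{proof}
Take $\{X_n\}$ stationary and indexed by all integers. The trace $e_n^{k+1}$ is obtained by starting from $\phi_{n-k}$ at time $n-k$, so \eqref{eq-forget} gives $\E\|e_n^{k+1}-e_n^k\|\le cq_k$. Hence $e_n^k$ converges, almost surely and in mean, to a function $e_n$ of $(X_i)_{i\le n}$. The limits form a stationary sequence. They satisfy \eqref{eq-trace} because $e\mapsto\lambda(y,e)e$ is continuous. The law $\zeta$ of $(X_0,e_0)$ is therefore invariant.

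Now start from any invariant law. Then $\{X_n\}$ is stationary, so the law of $(X_n,e_n^n)$ tends to $\zeta$ by the construction above. By \eqref{eq-trunc}, $e_n-e_n^n\to0$ in probability. The constant law of $(X_n,e_n)$ must thus be $\zeta$.
\end{proof}

Write $\E_\zeta$ for expectation in the stationary process, and put $\bar M=(A,b,C,D)=\E_\zeta M_0$.

\begin{lem}\label{lem-means}
We have $C=\Phi^\top\Xi\Phi$, $D=A+C$, and $A\theta+b=\Phi^\top\Xi(\Tl\Phi\theta-\Phi\theta)$ for all $\theta$.
\end{lem}

\begin{proof}
The first identity is immediate. By \eqref{eq-trace},
$D_0-A_0=\rho_0e_0\phi_0^\top-e_1\phi_1^\top+\phi_1\phi_1^\top$.
The first two terms on the right cancel in expectation, by stationarity and $\E[\rho_0\mid\F_0]=1$. This proves the second identity.

For the third, let $v=\Phi\theta$. Conditioning on $\F_0$ gives $A\theta+b=\E_\zeta[e_0r_v(S_0)]$. Unroll $e_0$ backward $m$ times. The leftover term has mean norm at most $q_m\E_\zeta\|e_0\|$, which tends to $0$. Shifting each of the other terms in time, we obtain
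\[
A\theta+b=\sum_{k\ge0}\E_\zeta\Big[\phi_0\,r_v(S_k)\prod_{i=1}^k\lambda_i\gamma_i\rho_{i-1}\Big]
=\sum_{k\ge0}\E^\pi_\zeta\Big[\phi_0\,r_v(S_k)\prod_{i=1}^k\lambda_i\gamma_i\Big].
\]
The last equality holds because, given $(X_0,e_0)$, the $\lambda_i$ are functions of the path $S_1,\dots,S_k$, whose likelihood ratio is $\rho_0\cdots\rho_{k-1}$. Now condition on $S_0$ and use \eqref{eq-T}.
\end{proof}

\subsubsection{Splitting the coefficients}

The next proposition contains all the averaging that the convergence proof needs.

\begin{prop}\label{prop-split}
For every $\eta>0$ there are an integer $L\ge1$ and random vectors $U_n,\Delta_n$ such that, for all $n\ge L$,
\begin{equation}\label{eq-split}
M_n=\bar M+U_n-U_{n+1}+\Delta_n,\qquad |U_n|\le L,\qquad
\E\big[|\Delta_n|\,\big|\,\F_{n-L}\big]\le\eta\,(1+\|e_{n-L}\|),
\end{equation}
and $\Delta_n$ is $\F_{n+L}$-measurable. In particular, $\E|\Delta_n|\le c\eta$.
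\end{prop}

\begin{proof}
Fix $k\ge1$. There are finitely many reward laws, so we can round each reward to a point $R'_{n+1}$ of a fixed finite grid with $\E[|R_{n+1}-R'_{n+1}|\mid\F_n]\le1/k$. Let $M_n^k$ be $M_n$ with $(e_n,R_{n+1})$ replaced by $(e_n^k,R'_{n+1})$, including inside $\lambda_{n+1}$. Since $(1-\lambda(y,e))e$ is Lipschitz in $e$,
\[
|M_n-M_n^k|\le c\,\|e_n-e_n^k\|\,(1+|R'_{n+1}|)+c\,\|e_n\|\,|R_{n+1}-R'_{n+1}| .
\]
Put $\eta_k=q_k+1/k$. Conditioning on $\F_n$ and then using \eqref{eq-trunc} and \eqref{eq-moment}, we get
\begin{equation}\label{eq-e1}
\E\big[|M_n-M_n^k|\,\big|\,\F_j\big]\le c\eta_k(1+\|e_j\|),\qquad j\le n-k .
\end{equation}
The same bound in the stationary process shows that $\bar M^k:=\E_\zeta M_n^k$ satisfies
\begin{equation}\label{eq-e2}
|\bar M^k-\bar M|\le c\eta_k .
\end{equation}

Now $M_n^k$ is a function of $(X_{n-k},\dots,X_{n+1},R'_{n+1})$. These windows form a finite Markov chain. It has a unique invariant law, because $\{X_n\}$ does. By the ergodic theorem for finite chains, time averages converge in mean from each of its finitely many states. Hence there is $m\ge1$ such that
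\begin{equation}\label{eq-e3}
\E\Big[\,\Big|\frac1m\sum_{j=0}^{m-1}M^k_{n+j}-\bar M^k\Big|\ \Big|\ \F_{n+1}\Big]\le\eta_k\qquad\text{for all }n\ge k .
\end{equation}
Define $U_n=\frac1m\sum_{j=0}^{m-1}\sum_{i=n}^{n+j-1}M_i^k$. These vectors take values in a fixed finite set, and
$U_n-U_{n+1}=M_n^k-\frac1m\sum_{j=0}^{m-1}M^k_{n+j}$. So the identity in \eqref{eq-split} holds with
\[
\Delta_n=(M_n-M_n^k)+(\bar M^k-\bar M)+\Big(\frac1m\sum_{j=0}^{m-1}M^k_{n+j}-\bar M^k\Big).
\]
The three terms are bounded by \eqref{eq-e1}--\eqref{eq-e3}. Choose $k$ large, and then $L\ge\max\{k,m\}$ so large that $|U_n|\le L$ always. The last assertion follows from \eqref{eq-moment}.
\end{proof}

\section{Convergence Analyses I: Diminishing and Constant Stepsizes}\label{sec-main}

Section~\ref{sec-ineq} derives one pathwise inequality and applies it at each time-scale. Section~\ref{sec-proof} turns the resulting recursions into a bound that is uniform over stepsizes (Proposition~\ref{prop-unif}), from which Theorem~\ref{thm-main} follows. We measure the errors by
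\[
W_n=|x_n-x_{\theta_n}|^2,\qquad V_n=\dist(\theta_n,\Opt)^2 .
\]
Both are at most $c$ for $n\ge1$.

\subsection{One-Step Inequalities}\label{sec-ineq}

We begin with the mean directions. The matrix $C$ has range $H$ and is positive definite on $H$. By Lemma~\ref{lem-means}, the normal equation for $x_\theta$ is $Cx_\theta=A\theta+b$. With $C^\dagger$ the pseudo-inverse, it follows that
\[
x_\theta=C^\dagger(A\theta+b),\qquad J(\theta)=\tfrac12(A\theta+b)^\top C^\dagger(A\theta+b),\qquad \nabla J(\theta)=A^\top x_\theta .
\]
So $J$ is convex, and $\Opt$ is convex and compact. Let $J^*$ be the value of $J$ on $\Opt$.

We have $h(\bar M,z)=-C(x-x_\theta)$. Also, $g(\bar M,z)$ equals $-A^\top x$ for GTDa and $-A^\top x-C(x-x_\theta)$ for GTDb. In both cases $|g(\bar M,z)+\nabla J(\theta)|\le c|x-x_\theta|$. Hence there is $\mu\in(0,1]$ such that, for $\theta\in B_\theta$ and $x\in B_x\cap H$,
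\begin{align}
\langle h(\bar M,z),\,x-x_\theta\rangle&\le-\mu\,|x-x_\theta|^2,\label{eq-hdrift}\\
\langle g(\bar M,z),\,\theta-\Pi_{\Opt}\theta\rangle&\le J^*-J(\theta)+c\,|x-x_\theta|.\label{eq-gdrift}
\end{align}
These bounds apply to $z_n$ for $n\ge1$. Indeed, the traces stay in $H$, and $\Pi_{B_x}$ only rescales a vector, so $x_n$ stays in $H$.

Now fix $\eta\in(0,1)$, take $L,U_n,\Delta_n$ from Proposition~\ref{prop-split}, and put
\[
\delta=\eta/L^2,\qquad \chi_n=\eta+|\Delta_n|+|\Delta_{n+1}|,\qquad\text{so that}\quad\E\chi_n\le c\eta .
\]
Suppose that for some $n_0\ge L$ the stepsizes satisfy
\begin{equation}\label{eq-steps}
0<\beta_n\le\delta,\qquad 0<\alpha_n\le\delta\beta_n,\qquad
\Big|\frac{\alpha_{n+1}}{\alpha_n}-1\Big|\le\delta,\qquad\Big|\frac{\beta_{n+1}}{\beta_n}-1\Big|\le\delta\qquad(n\ge n_0).
\end{equation}

\begin{lem}\label{lem-step}
Let $(u_n,\sigma_n,a_n,F)$ stand for either $(x_n,x_{\theta_n},\beta_n,h)$ or $(\theta_n,\Pi_{\Opt}\theta_n,\alpha_n,g)$. There are random variables $t_n$ with $|t_n|\le c\eta$ such that, for $n\ge n_0$,
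\[
|u_{n+1}-\sigma_{n+1}|^2+t_{n+1}\le|u_n-\sigma_n|^2+t_n+2a_n\langle F(\bar M,z_n),\,u_n-\sigma_n\rangle+c\,a_n\chi_n .
\]
\end{lem}

\begin{proof}
We first bound the movement of the iterates. By \eqref{eq-split}, $|M_n|\le|\bar M|+2L+|\Delta_n|$, so $L\delta(|M_n|+|M_{n+1}|)\le c\chi_n$. Projections are nonexpansive and $|F(M_n,z_n)|\le c|M_n|$. Therefore \eqref{eq-steps} gives
\begin{equation}\label{eq-move}
|z_{n+1}-z_n|+|z_{n+2}-z_{n+1}|\le c\chi_n/L,\qquad|\theta_{n+1}-\theta_n|\le c\beta_n\chi_n .
\end{equation}

If $u'=\Pi_B(u+\nu)$ and $\sigma\in B$, then $\langle u'-u-\nu,u'-\sigma\rangle\le0$, and hence
\[
|u'-\sigma|^2-|u-\sigma|^2=2\langle u'-u,u'-\sigma\rangle-|u'-u|^2\le2\langle\nu,u'-\sigma\rangle .
\]
We apply this to \eqref{eq-alg} with $\sigma=\sigma_n$, which lies in the relevant ball. We also have
\[
|u_{n+1}-\sigma_{n+1}|^2\le|u_{n+1}-\sigma_n|^2+c\,a_n\chi_n .
\]
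For $u_n=x_n$ this follows from \eqref{eq-move}, since $x_\theta$ is affine in $\theta$. For $u_n=\theta_n$ it holds because $\sigma_{n+1}$ is the point of $\Opt$ nearest to $\theta_{n+1}$. Together the two bounds give
\begin{equation}\label{eq-basic}
|u_{n+1}-\sigma_{n+1}|^2\le|u_n-\sigma_n|^2+a_n\langle M_n,Q_n\rangle+c\,a_n\chi_n ,
\end{equation}
where $Q_n$ is the vector representing the linear functional $M\mapsto2\langle F(M,z_n),u_{n+1}-\sigma_n\rangle$.

The vector $Q_n$ is a fixed bounded Lipschitz function of $(z_n,z_{n+1})$. So $|Q_n|\le c$, and \eqref{eq-move} gives $|Q_{n+1}-Q_n|\le c\chi_n/L$. Substitute \eqref{eq-split} for $M_n$ in \eqref{eq-basic}. Since $|u_{n+1}-u_n|\le c\chi_n$, the mean and the remainder contribute
\[
\langle\bar M+\Delta_n,Q_n\rangle\le2\langle F(\bar M,z_n),u_n-\sigma_n\rangle+c\chi_n .
\]
For the telescoping term put $t_n=a_n\langle U_n,Q_n\rangle$. Then $|t_n|\le c\delta L\le c\eta$, and
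\[
a_n\langle U_n-U_{n+1},Q_n\rangle=t_n-t_{n+1}+a_n\Big\langle U_{n+1},\ \frac{a_{n+1}}{a_n}Q_{n+1}-Q_n\Big\rangle .
\]
The last inner product is at most $L(c\delta+c\chi_n/L)\le c\chi_n$.
\end{proof}

Combining the lemma with \eqref{eq-hdrift} and \eqref{eq-gdrift}, and halving the nonpositive drift terms, we obtain for $n\ge n_0$
\begin{align}
W_{n+1}+t_{n+1}&\le W_n+t_n+\beta_n\big(-\mu W_n+c\chi_n\big),\label{eq-fast}\\
V_{n+1}+t'_{n+1}&\le V_n+t'_n+\alpha_n\big(J^*-J(\theta_n)+c\sqrt{W_n}+c\chi_n\big),\label{eq-slow}
\end{align}
with $|t_n|,|t'_n|\le c\eta$. The drift in \eqref{eq-slow} can also be made linear. For each $\epsilon>0$, the function $J-J^*$ is bounded away from $0$ on the compact set $\{\theta\in B_\theta:\dist(\theta,\Opt)^2\ge\epsilon/2\}$. So there is $\kappa_\epsilon\in(0,1]$ with
\begin{equation}\label{eq-kappa}
J^*-J(\theta_n)\le-\kappa_\epsilon\,(V_n-\epsilon/2),\qquad n\ge1 .
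\end{equation}
Both recursions are then solved by the following lemma on real sequences.

\begin{lem}\label{lem-scalar}
Let $\kappa\in(0,1]$ and $\nu,\tau\ge0$. Suppose that for $n\ge j$ we have $v_n\ge0$, $a_n\in[0,1]$, $|t_n|\le\tau$, and
$v_{n+1}+t_{n+1}\le v_n+t_n+a_n(-\kappa v_n+\nu)$. Then
\[
v_n\le v_j\exp\Big(-\kappa\sum_{i=j}^{n-1}a_i\Big)+\frac\nu\kappa+2\tau,\qquad n\ge j .
\]
\end{lem}

\begin{proof}
Put $s_n=v_n+t_n-\tau-\nu/\kappa$. Then $s_n\le v_n-\nu/\kappa$, so $s_{n+1}\le(1-\kappa a_n)s_n$. Iterate from $s_j\le v_j$.
\end{proof}

\subsection{Convergence Proof}\label{sec-proof}

Let $I(N,T)=\{i\ge N:\sum_{j=N}^{i-1}\alpha_j\le T\}$ be the set of iterations within slow time $T$ after $N$.

\begin{prop}\label{prop-unif}
For every $\epsilon\in(0,1)$ there is $\delta>0$, independent of the stepsizes, with the following property. If \eqref{eq-steps} holds for some $n_0\ge1/\delta$, and if $\sum_{i=n_0}^{N-1}\alpha_i\ge1/\delta$, then
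\begin{equation}\label{eq-unif}
\E\Big[\sup_{i\in I(N,1/\epsilon)}V_i\Big]\le\epsilon .
\end{equation}
\end{prop}

\begin{proof}
Let $\eta\in(0,1)$, to be chosen at the end, and take $\delta=\eta/L^2$ as above. Then $n_0\ge L$ and $\delta\le\eta$. Choose $n_1\in[n_0,N]$ such that the sums of $\alpha_i$ over $[n_0,n_1)$ and over $[n_1,N)$ are both at least $1/(2\delta)-1$. Note that $\exp(-\kappa(1/(2\delta)-1))\le c\eta/\kappa$ for every $\kappa\in(0,1]$.

Take expectations in \eqref{eq-fast} and apply Lemma~\ref{lem-scalar} from time $n_0$. Since $\beta_i\ge\alpha_i$, we get $\E W_n\le c\eta$ for all $n\ge n_1$. By Jensen's inequality,
\begin{equation}\label{eq-track}
\E\big[\sqrt{W_n}+\chi_n\big]\le c\sqrt\eta,\qquad n\ge n_1 .
\end{equation}
Next take expectations in \eqref{eq-slow}, use \eqref{eq-kappa} and \eqref{eq-track}, and apply Lemma~\ref{lem-scalar} from time $n_1$. This gives
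\[
\E V_N\le\epsilon/2+c\sqrt\eta/\kappa_\epsilon .
\]
Finally, sum \eqref{eq-slow} from $N$ on and discard the terms $J^*-J(\theta_j)\le0$. On every sample path,
\[
V_i\le V_N+c\eta+c\sum_{j=N}^{i-1}\alpha_j\big(\sqrt{W_j}+\chi_j\big),\qquad i\ge N .
\]
The right side is nondecreasing in $i$. By \eqref{eq-track}, the left side of \eqref{eq-unif} is therefore at most $\epsilon/2+c\sqrt\eta\,(1/\kappa_\epsilon+1/\epsilon)$. This is at most $\epsilon$ if $\eta$ is small enough.
\end{proof}

\begin{assumption}[Diminishing stepsizes]\label{as-step}
The stepsizes are eventually positive, $\sum_n\alpha_n=\infty$, and
\[
\beta_n\to0,\qquad\alpha_n/\beta_n\to0,\qquad\alpha_{n+1}/\alpha_n\to1,\qquad\beta_{n+1}/\beta_n\to1 .
\]
\end{assumption}

These conditions follow from \cite[Assumption~3.1]{Yu17}. The set $I(n,T)$ contains the window $[n,m(n,T)]$ of \cite[Theorem~3.1]{Yu17}. For a constant stepsize it consists of the integers in $[n,n+T/\alpha]$. The next theorem thus contains Theorems~3.1 and~3.2 of \cite{Yu17}, for both algorithms.

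\begin{thm}\label{thm-main}
Let Assumption~\ref{as-main} hold, and let $\{\theta_n\}$ be generated by GTDa or GTDb.
\begin{itemize}
\item[\rm(i)] Under Assumption~\ref{as-step}, $\E[\dist(\theta_n,\Opt)]\to0$. Moreover, there are positive numbers $T_n\to\infty$ such that, for every $\epsilon>0$,
\[
\lim_{n\to\infty}\Prob\big(\dist(\theta_i,\Opt)\ge\epsilon\text{ for some }i\in I(n,T_n)\big)=0 .
\]
\item[\rm(ii)] Consider constant stepsizes $\alpha,\beta>0$, and integers $n_\alpha\ge0$ with $\alpha n_\alpha\to\infty$ as $\alpha\to0$. There are positive numbers $T_{\alpha,\beta}$, tending to $\infty$ as $(\beta,\alpha/\beta)\to0$, such that for every $\epsilon>0$,
\[
\lim_{\beta\to0,\ \alpha/\beta\to0}\Prob\big(\dist(\theta_i,\Opt)\ge\epsilon\text{ for some }i\in I(n_\alpha,T_{\alpha,\beta})\big)=0 .
\]
\end{itemize}
\end{thm}

\begin{proof}
For given stepsizes, let $\epsilon_N$ be the infimum of those $\epsilon>0$ for which \eqref{eq-unif} holds. It is finite, and \eqref{eq-unif} holds for every $\epsilon>\epsilon_N$.

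In case (i), for each $\delta$ the hypotheses of Proposition~\ref{prop-unif} hold for some $n_0$ and all large $N$. So $\epsilon_n\to0$, and we take $T_n=1/(\epsilon_n+2^{-n})$.

In case (ii), put $N=n_\alpha$ and $n_0=\lceil n_\alpha/2\rceil$. For each $\delta$ the hypotheses hold once $\beta$ and $\alpha/\beta$ are small enough. So $\epsilon_{n_\alpha}\to0$, and we take $T_{\alpha,\beta}=1/(\epsilon_{n_\alpha}+\alpha)$.

In both cases the expected supremum of $\dist(\theta_i,\Opt)^2$ over the stated window tends to $0$. The claims follow from the inequalities of Jensen and Markov.
\end{proof}

\subsection{Extensions}\label{sec-ext}

Three variations considered in \cite{Yu17} require only local changes, and they can be combined.

\paragraph{A regularizer.}
Let $\psi$ be convex and differentiable on $\R^d$. Subtract $\nabla\psi(\theta_n)$ from the $\theta$-direction, and let $\Opt$ be the set of minimizers of $J+\psi$ on $B_\theta$. In the slow case, \eqref{eq-basic} gains the term $-2\alpha_n\langle\nabla\psi(\theta_n),\theta_{n+1}-\sigma_n\rangle$. Since $\nabla\psi$ is bounded on $B_\theta$, convexity and \eqref{eq-move} bound this term by $2\alpha_n(\psi(\sigma_n)-\psi(\theta_n))+c\alpha_n\chi_n$. Thus \eqref{eq-slow} holds for $J+\psi$, and so does Theorem~\ref{thm-main}.

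\paragraph{The composite scheme \cite[Section~3.4]{Yu17}.}
Partition $\St$ into sets $\St_j$. Each set has its own function $\lambda^{(j)}$ satisfying Condition~\ref{cond-lambda}, and its own trace $e_n^{(j)}\in H$, whose recursion adds $\phi_n$ only when $S_n\in\St_j$. The coefficients $A_n,b_n,D_n$ are summed over $j$, and $\Tl$ is defined on $\St_j$ through the $j$-th trace.

Regard the tuple of traces as one trace, whose norm is the sum of their norms. Then \eqref{eq-moment}--\eqref{eq-trunc}, Lemma~\ref{lem-stat} and Proposition~\ref{prop-split} keep their proofs. Lemma~\ref{lem-means} follows by doing its calculations for each $j$ and adding. Hence Theorem~\ref{thm-main} holds for this scheme.

\paragraph{A smaller ball for GTDa \cite[Section~4.3]{Yu17}.}
Assume only that $x_\theta$ lies in the interior of $B_x$ for $\theta\in\Opt$. (For these $\theta$, $x_\theta$ is the dual optimal solution $x_{\mathrm{opt}}$ of \cite{Yu17}.) Put
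\[
\tilde J(\theta)=\max_{x\in B_x\cap H}\big\{x^\top(A\theta+b)-\tfrac12x^\top Cx\big\},
\]
and let $\tilde x_\theta$ be the maximizer. It is the projection of $x_\theta$ onto $B_x\cap H$ in the inner product defined by $C$, so it is Lipschitz in $\theta$. Its optimality condition gives \eqref{eq-hdrift} with $\tilde x_\theta$ in place of $x_\theta$. The function $\tilde J$ is convex with subgradient $A^\top\tilde x_\theta$, which gives \eqref{eq-gdrift} for $\tilde J$ and $\tilde x_\theta$.

The proof of Theorem~\ref{thm-main} now applies to $\tilde J$. The convex functions $J$ and $\tilde J$ agree on a neighborhood of $\Opt$, so they have the same minimizers on $B_\theta$.

\section{Convergence Analyses II: Almost Sure Convergence}\label{sec-as}

The inequalities \eqref{eq-fast} and \eqref{eq-slow} hold on every sample path. For almost sure convergence, we only need a pathwise substitute for $\E\chi_n\le c\eta$. We use one more standard fact \cite[Theorem~2.17]{HH80}: if $p\in[1,2]$, a series of martingale differences with summable $p$-th absolute moments converges almost surely.

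\begin{thm}\label{thm-as}
Let Assumptions~\ref{as-main} and~\ref{as-step} hold. Suppose that for some $p\in(1,2]$,
\[
\sup_n\E\|e_n\|^p<\infty\qquad\text{and}\qquad\sum_n\beta_n^p<\infty .
\]
Then $\dist(\theta_n,\Opt)\to0$ almost surely, for GTDa and GTDb and for the extensions in Section~\ref{sec-ext}.
\end{thm}

\begin{proof}
Fix $\eta\in(0,1)$ and choose $n_0\ge L$ such that \eqref{eq-steps} holds. Let $a_i$ be $\alpha_i$ or $\beta_i$. Below, $\sum$ means $\sum_{i=n}^{k}$, and $o(1)$ denotes a term that tends to $0$ almost surely as $n\to\infty$, uniformly in $k\ge n$.

Let $\ell\ge1$ be fixed. If $Y_i$ is $\F_{i+\ell}$-measurable and $\sup_i\E|Y_i|^p<\infty$, then
\begin{equation}\label{eq-mart}
\textstyle\sum a_iY_i=\sum a_i\,\E[Y_i\mid\F_{i-\ell}]+o(1).
\end{equation}
Indeed, the terms $a_i(Y_i-\E[Y_i\mid\F_{i-\ell}])$ are martingale differences along each residue class modulo $2\ell$, and their $p$-th absolute moments are summable. Also, $a_i\le2a_{i-\ell}$ eventually, and $a_i\|e_i\|\to0$ almost surely because its $p$-th moments are summable. Hence
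\begin{equation}\label{eq-shift}
\textstyle\sum a_i\|e_{i-\ell}\|\le2\sum a_i\|e_i\|+o(1).
\end{equation}

First take $Y_i=\|e_i\|$ and $\ell$ with $q_\ell\le1/4$. By \eqref{eq-mart}, \eqref{eq-moment} and \eqref{eq-shift},
\[
\textstyle\sum a_i\|e_i\|\le\frac12\sum a_i\|e_i\|+c\sum a_i+o(1),\qquad\text{so}\qquad\sum a_i\|e_i\|\le c\sum a_i+o(1).
\]
Next take $Y_i=\chi_i$ and $\ell=L+1$. The moment condition holds because $|\Delta_i|\le2L+c(1+\|e_i\|)(1+|R_{i+1}|)$. By \eqref{eq-split} and \eqref{eq-moment}, $\E[\chi_i\mid\F_{i-\ell}]\le c\eta(1+\|e_{i-\ell}\|)$. So \eqref{eq-mart}, \eqref{eq-shift} and the last display give
\[
\textstyle\sum a_i\chi_i\le c_1\eta\sum a_i+o(1),
\]
with $c_1$ independent of $\eta$.

Put $s_n=\sup_{k\ge n}\sum_{i=n}^{k-1}a_i(\chi_i-c_1\eta)$. Then $0\le s_n\to0$ almost surely, and $a_n\chi_n\le c_1\eta a_n+s_n-s_{n+1}$. In \eqref{eq-fast} and \eqref{eq-slow} we may therefore replace $\chi_n$ by $c_1\eta$, if we add the corresponding $cs_n$ to $t_n$ and $t'_n$. Apply Lemma~\ref{lem-scalar} on each sample path, from a sufficiently late time. It gives first $\limsup_nW_n\le c\eta$, and then $\limsup_nV_n\le\epsilon/2+c\sqrt\eta/\kappa_\epsilon$. Let $\eta\to0$ and then $\epsilon\to0$ along sequences.
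\end{proof}

\begin{rem}[About the moment condition]
For bounded traces we can take $p=2$, which recovers \cite[Theorem~5.1]{Yu17}. In general, the moment condition always holds for some $p>1$. To see this, let $P_p$ be the matrix with entries $P^o_{ss'}(\gamma(s')P_{ss'}/P^o_{ss'})^p$, read as $0$ when $P^o_{ss'}=0$. The spectral radius of $P_1=P\Gamma$ is less than $1$. By continuity, so is that of $P_p$ for $p$ near $1$. Then $\E\,w_{n-k,n}^p\le\max_s(P_p^k\mathbf 1)(s)$ decays geometrically in $k$, and Minkowski's inequality in \eqref{eq-moment} bounds $\E\|e_n\|^p$.

Theorem~\ref{thm-as} therefore covers unbounded traces when $\alpha_n=(n+1)^{-a}$ and $\beta_n=(n+1)^{-a'}$ with $1/p<a'<a\le1$. Matching a $p$-th noise moment with $p$-summable stepsizes is a known principle in stochastic approximation; see \cite{NNNM26}.
\end{rem}

\begin{rem}[About square-summable stepsizes]
Yu \cite[Section~6]{Yu17} raises the possibility that square-summability does not suffice when the traces are unbounded. The following example confirms this. Take $\St=\{1,2\}$, $P^o_{ss'}=1/2$, $P_{s1}=1$, $\gamma\equiv0.9$, $\lambda\equiv1$, $\phi\equiv1$ and $e_0=1$. Let the rewards be independent fair signs, and let $B_\theta=B_x=[-1,1]$. Then $x_\theta=-\theta$ and $\Opt=\{0\}$. Before projection, the $\theta$-increment of GTDb is $\alpha_n\rho_ne_n(R_{n+1}-0.1\,\theta_n)$. Take $\alpha_n=(n+1)^{-0.8}$ and $\beta_n=(n+1)^{-0.7}$.

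The time interval $[2^j,2^{j+1})$ contains $\lfloor2^j/j\rfloor$ disjoint blocks of length $j$. Each is spent entirely in state $1$ with probability $2^{-j}$. By the second Borel--Cantelli lemma, this almost surely happens for infinitely many $j$. If such a block ends at time $n+1$, the increment has magnitude at least $2^{-0.8(j+1)}\,1.8^{\,j}$. This tends to infinity, since $2^{0.8}<1.8$. Hence $|\theta_n|=1$ infinitely often almost surely, although $\E|\theta_n|\to0$ by Theorem~\ref{thm-main}.
\end{rem}

\section{Discussion}\label{sec-disc}

The proof of Theorem~\ref{thm-main} uses the traces only through their stationary means and Proposition~\ref{prop-split}. Two choices keep it short. Truncating before averaging makes $U_n$ bounded, and evaluating the projection inequality at the new iterate removes the squared step. As a result, Lemma~\ref{lem-step} never multiplies two unbounded random quantities. The lemma is also pathwise, so it does not matter that $U_n$ and $Q_n$ depend on the future. In particular, Theorem~\ref{thm-main} needs only integrable rewards; their finite variance is used in Section~\ref{sec-as} alone.

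We have treated the constrained two-time-scale GTD algorithms. The report \cite{Yu17} also has separate results on biased, mirror-descent and single-time-scale algorithms, and on invariant measures and averaged iterates for constant stepsizes. We have not reproved those. Our argument uses the boundedness of the iterates throughout, so it does not replace the stability analyses \cite{LCZ25,MCLZ26} of the unconstrained algorithms.

\end{document}
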